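# The Price of Searching over All Linear Specifications in RDD and Related Settings with a Random Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kettlewell and Siminski choose among regression discontinuity (RDD), regression kink (RKD) and related IV estimators by their root mean squared error (RMSE) at placebo thresholds. We ask whether the lowest placebo RMSE can be achieved when all linear specifications compete and untreated outcomes are arbitrary. We assume $n$ equally spaced cells, a constant effect, a first stage of known shape and a uniformly random threshold. Our RMSE bounds exclude a vanishing fraction of thresholds. For sharp RDD and RKD, an explicit estimator matches the best linear specification with bandwidth up to $n/\log^6 n$, up to a factor $1+o(1)$ and a remainder below any power of $1/n$ for bounded outcomes. With a circular running variable the same holds for any first stage, among specifications whose placebo estimates are unaffected by treatment beyond that distance. Without such a limit, search has a price, which we determine in the circular model. If the first stage has $N$ nonzero frequencies and candidates must leave $m$ effective placebo thresholds, the best possible factor is $(1+o(1))\pi^{-1}\log(N/m)$, provided $N/m\to\infty$ and $m/\log^5(N/m)\to\infty$. The associated randomization confidence sets are valid in finite samples and have width of the same order.

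## 1 Introduction

Many treatments are assigned by a rule that is a non-smooth function of a running variable. A jump in the rule leads to RDD, and a change of slope leads to RKD (Card et al., 2015). Other shapes lead to estimators that use both features, or to cohort-IV (Angrist & Lavy, 1999). Within each design the researcher must still pick a bandwidth, a polynomial order and a kernel, which may differ between the two sides.

The usual guidance comes from a smoothness model for the outcome. Plug-in rules estimate its derivatives (Imbens & Kalyanaraman, 2012; Calonico et al., 2014). Minimax methods optimize over all linear weights, given a bound on a derivative (Armstrong & Kolesár, 2018; Imbens & Wager, 2019). Ghosh et al. (2025) estimate that bound and obtain guarantees for each fixed smooth regression function.

Kettlewell and Siminski (2022), hereafter KS, instead run every candidate at thresholds where nothing happened and keep the one with the lowest RMSE. They prove asymptotic optimality among given candidates when the conditional mean is globally cubic, the effect is linear, errors are homoskedastic and the running variable is uniform. They intend the method for much wider use, wherever the threshold can be regarded as randomly placed. Their application compares nearly 10,000 specifications from four designs, with an effective sample of roughly ten placebo estimates. This raises a basic question. Is the lowest placebo RMSE a precision that one can attain, or is it an artefact of the search?

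We answer this question for a constant effect, a known first stage and a uniformly random threshold on an equally spaced grid. Untreated outcomes are unrestricted, so they may contain trends, seasonality, other jumps and dependent noise. The benchmark is the linear specification that a researcher would choose after seeing all untreated outcomes. Outside a vanishing fraction of thresholds, there are two regimes.

With a maximum bandwidth $b\le n/\log^6 n$, search is asymptotically free (Theorems 1 and 2). This holds although the candidates have about $2b$ free weights and the data contain only about $n/(2b)$ disjoint windows. Without a maximum bandwidth, the best possible ratio to the benchmark is asymptotically $\pi^{-1}\log(N/m)$, under the growth conditions in the abstract (Theorem 3). The constant is the same for every first stage. Theorem 1 concerns sharp RDD and RKD on an ordinary interval. Theorems 2 and 3 treat the running variable as circular. Our estimators reweight the data, and we make no optimality claim for KS's rule of picking the single best candidate.

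Several earlier ideas enter the analysis. Ganong and Jäger (2018) use a random threshold to justify placebo inference, and Chernozhukov et al. (2021) base tests on cyclic shifts. The closest guarantee in spirit is due to Chen (2023). He shows that synthetic control competes with the best weighted match for arbitrary bounded outcomes, on average over treatment dates. His bound is additive and grows linearly in the number of weights. A bound of that form would be uninformative here once $b\gg\sqrt n$, since under white noise the benchmark MSE is $O(1/b)$.

The closest technical result is Theorem 1.3 of Compton and Valiant (2024). They estimate the common mean of independent two-dimensional Gaussians with unknown variances at nearly the known-variance rate, losing logarithmic factors. Our problem has a related two-dimensional structure. However, it has no distributional model, all its randomness comes from one draw of the threshold, and we obtain the exact factor. Our bandwidth-limited estimator is a form of Hannan's (1963) spectral regression, which was developed for stationary errors with a regular spectrum. Its blockwise weights follow Efromovich and Pinsker (1984).

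Section 2 states the results and Section 3 defines the estimators. Section 4 treats inference and Section 5 discusses scope. Proofs are in the appendices.

## 2 Optimal model selection for arbitrary outcomes

The running variable takes the values $j=1,\dots,n$, with $n$ odd. The untreated outcomes $y_j$ are arbitrary fixed numbers, which include any sampling noise. We observe the threshold $K$ and

$$Y_j=y_j+\tau\,p(j-K),\tag{1}$$

where the first stage $p$ is known. The only randomness is in $K$, which is uniform on a set $\mathcal K$. We write $p_k$ for the series $j\mapsto p(j-k)$.

A *candidate* is a vector of weights $z$ with $\sum_i z_ip(i)=1$. Its estimate at threshold $k$ is $\sum_i z_iY_{k+i}$. This covers every weighted least squares or IV estimator whose regressors, instruments and weights are fixed functions of distance from the threshold. Its *placebo RMSE* is

$$R(z;y)=\Big\{\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\Big(\sum_i z_iy_{k+i}\Big)^2\Big\}^{1/2}.$$

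This is KS's criterion computed from the untreated outcomes. It is also the candidate's true RMSE over draws of $K$.

We say that an estimator $\hat\tau$ **matches** a benchmark $\bar R(y)$ if, for every $y$, there is a set $\mathcal E$ of thresholds with

$$\Pr(K\notin\mathcal E)=o(1),\qquad E\big[(\hat\tau-\tau)^2\mathbf 1(K\in\mathcal E)\big]\le(1+o(1))\,\bar R(y)^2.$$

Both $o(1)$ terms must be uniform in $y$ and $\tau$.

### 2.1 Sharp RDD and RKD

Take $p(i)=\mathbf 1(i\ge0)$ for RDD and $p(i)=\max(i+1,0)$ for RKD. Fix a maximum bandwidth $b$ and let $\mathcal K=\{b+1,\dots,n-b\}$. Consider all candidates supported on $|i|\le b$ with $\sum_i z_i=0$ and, for RKD, $\sum_i iz_i=0$. They include local polynomial estimators of every order, with every kernel and every pair of left and right bandwidths up to $b$. Let $R^\circ_b(y)$ be their lowest placebo RMSE.

**Theorem 1.** *Let $b\to\infty$ with $b\le n/\log^6n$. For every fixed $A>0$, the estimator $\hat\tau_B$ of Section 3.3 matches $R_b^\circ(y)+n^{-A}\max_j|y_j|$.*

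If $y$ is random and independent of $K$, the expected value of $R_b^{\circ}(y)^2$ is at most the lowest threshold-averaged MSE in the class. The benchmark is therefore at least as demanding as the usual population one.

### 2.2 Any first stage

To compare designs, let $p$ be arbitrary, read all indices modulo $n$, and let $\mathcal K$ contain all $n$ cells. We call this the *circular model*. It can represent data on an interval. If the first stage is constant or linear on each side outside a neighbourhood of the threshold, differencing once or twice makes it compactly supported. The differenced data then satisfy (1) on the circle whenever that neighbourhood lies inside the sample. The criterion in this case includes windows that wrap around the ends, which Theorem 1 avoids.

The *leakage* of a candidate is $\ell(k)=\sum_i z_ip(k+i)$. It is the amount by which a unit effect moves the estimate $k$ cells from the true threshold. A placebo zone in the sense of KS is a range on which $\ell=0$.

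**Theorem 2.** *In the circular model, let $b\to\infty$ with $b\le n/\log^6n$. Suppose some candidate has $\ell(k)=0$ for all $|k|>b$. Then $\hat\tau_B$ matches the lowest placebo RMSE among all such candidates.*

### 2.3 Removing the maximum bandwidth

Some useful candidates leak at many distant thresholds. Examples are comparisons with the same calendar date in all other years, generalized least squares with a general stationary covariance, and any estimator for a periodic first stage. To admit them, we require only that leakage be small on average. Define

$$\mathrm{ESS}(z)=\frac n{\sum_k\ell(k)^2},\qquad R_m^*(y)=\min\{R(z;y):\mathrm{ESS}(z)\ge m\}.$$

ESS is an effective number of placebo thresholds. It is at least of order $n/b$ when leakage is bounded and confined to $|k|\le b$. Unlike the effective sample size used by KS, it does not depend on outcomes.

Put $\zeta=e^{2\pi \mathrm i/n}$ and $\tilde x_\omega=n^{-1}\sum_jx_j\zeta^{-\omega j}$ for any series $x$. Let

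$$\Omega=\{1\le\omega\le(n-1)/2:\tilde p_\omega\ne0\},\qquad N=|\Omega|,\qquad L=\log(N/m).$$

**Theorem 3.** *In the circular model, take any sequence of first stages and values of $m$ with $L\to\infty$ and $m/L^5\to\infty$.*

*(a) The estimator $\hat\tau_U$ of Section 3.2 matches $\dfrac L\pi R_m^*(y)$.*

*(b) Let $Z$ be standard normal. For any estimators $\check\tau$, possibly randomized, and any bounded, continuous, nondecreasing $\psi:[0,\infty)\to[0,\infty)$,*

$$\liminf\ \sup_{\tau,\ y:\,R_m^*(y)>0}E\,\psi\!\left(\frac{|\check\tau-\tau|}{LR_m^*(y)/\pi}\right)\ \ge\ E\,\psi(|Z|).$$

*In particular, no estimator matches $cLR_m^*(y)/\pi$ with $c<1$.*

The last statement follows by taking $\psi(x)=\min(x^2,A)$ with $A$ large.

The exceptional thresholds in (a) cannot be avoided. Let $p'$ be the part of $p$ carried by half of the frequencies in $\Omega$. The pairs $(y,\tau)=(Mp',0)$ and $(M(p'-p),M)$ both have $R_m^*=0$, and they give identical data when $K=0$. Every estimator therefore has unconditional MSE at least $M^2/(4n)$ at one of them, and $M$ is arbitrary.

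## 3 The estimators

### 3.1 One Wald ratio for each frequency

Work in the circular model. For $\omega\in\Omega$, divide the reduced form by the first stage:

$$W_\omega=\frac{\tilde Y_\omega\,\zeta^{\omega K}}{\tilde p_\omega}=\tau+u_\omega\zeta^{\omega K},\qquad u_\omega=\frac{\tilde y_\omega}{\tilde p_\omega},\qquad r_\omega=|u_\omega|.$$

As the threshold moves, $W_\omega$ travels around a circle in the complex plane with centre $\tau$ and fixed radius $r_\omega$. Since $n$ is odd, orthogonality gives, for any constants $c_\omega$,

$$E\Big(\mathrm{Re}\sum_{\omega\in\Omega} c_\omega\zeta^{l\omega K}\Big)^2=\frac12\sum_{\omega\in\Omega}|c_\omega|^2,\qquad l=1,2.\tag{2}$$

Our upper bounds in this model use no other property of $K$.

For a candidate $z$, put $w_\omega=2\tilde\ell_\omega=2\tilde p_\omega\sum_iz_i\zeta^{\omega i}$. The condition $\ell(0)=1$ and Parseval's identity give

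$$\frac{w_0}2+\mathrm{Re}\sum_\Omega w_\omega=1,\qquad \frac1{\mathrm{ESS}}=\frac{w_0^2}4+\frac12\sum_\Omega|w_\omega|^2,\qquad R^2\ge\frac12\sum_\Omega|w_\omega|^2r_\omega^2.\tag{3}$$

Conversely, real weights $w_\omega$ on $\Omega$ that sum to one define a candidate with estimate $\sum_\Omega w_\omega\mathrm{Re}\,W_\omega$. We call it a *weighted average*. It has $w_0=0$ and attains equality in (3).

By the triangle inequality, every candidate with $\mathrm{ESS}\ge m$ satisfies

$$|R(z;y+tp_k)-R(z;y)|\le|t|/\sqrt m.\tag{4}$$

The minimum over any class of such candidates satisfies the same bound.

It is tempting to choose the trial effect $t$ that minimizes $R_m^*(Y-tp_K)$. This overfits badly. Take $n$ prime, $N=(n-1)/2$, $m=o(n)$, $\tilde p_0=0$ and $y=p$, so that the $W_\omega$ are spread around a unit circle. The criterion is at least $1/(2\sqrt{2N})$ for $|t-\tau|\le1/2$. At $t=\tau+1$, averaging the $\lceil m\rceil$ nearest points makes it $O(\sqrt m/n)$. The minimizer thus errs by more than $1/2$, although $R_m^*(y)=1/\sqrt{2N}$.

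### 3.2 The unrestricted estimator

Ideal weights are roughly proportional to $1/r_\omega^2$. Replacing $r_\omega$ by $|W_\omega-t|$ gives the first-order condition for $\sum\log|W_\omega-t|$. The logarithm is harmonic in the plane, so on average this condition exerts no pull towards $\tau$ from inside the circles. We add just enough curvature to create one. Let

$$H=\frac L2+2\log L,\qquad\theta=\frac\pi{2(H+2)},$$

$$g(\xi)=\begin{cases}\theta\tan(\theta(\xi+1)),&0\le\xi\le H,\\ g(H)+g'(H)\,(1-e^{H-\xi}),&\xi>H.\end{cases}$$

For a scale $\epsilon>0$, consider the equation

$$\sum_{\omega\in\Omega}g\!\left(\frac12\log\Big(1+\frac{|W_\omega-t|^2}{\epsilon^2}\Big)\right)\frac{\mathrm{Re}(W_\omega-t)}{\epsilon^2+|W_\omega-t|^2}=0.\tag{5}$$

It has a real root, and all its roots lie within the range of the $\mathrm{Re}\,W_\omega$. Let $\mathrm{root}(t,\epsilon)$ be the root nearest to $t$, taking the smaller one in a tie. The estimator $\hat\tau_U$ is computed as follows.

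1. Set $t_0=N^{-1}\sum\mathrm{Re}\,W_\omega$ and $\epsilon_0=\max|W_\omega-t_0|$. If $\epsilon_0=0$, return $t_0$.
2. Set $t_{j+1}=\mathrm{root}(t_j,\epsilon_j)$ and $\hat\rho=\sqrt{2m/L}\;R_m^*(Y-t_{j+1}p_K)$.
3. If $\hat\rho\ge\epsilon_j/2$, return $\mathrm{root}(t_{j+1},\hat\rho)$. Otherwise set $\epsilon_{j+1}=\epsilon_j/2$ and repeat step 2.

If the loop never stops, return $\limsup t_j$. The search over specifications enters only through $R_m^*$, which is a convex program.

Following a root as the scale shrinks is the graduated non-convexity of Blake and Zisserman (1987). Pairing an M-estimator with a least informative distribution follows Huber (1964). The tangent score and the squared cosine density of Appendix B are familiar from minimizing Fisher information on an interval (see Bickel, 1981). Here they appear on a logarithmic radial scale, as in the planar Hardy inequality.

### 3.3 The bandwidth-limited estimator

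Set $m=n/(6b)$, $d=\lceil\log^5n\rceil$ and $G=\lceil\log^4n\rceil$. Cut $1,\dots,(n-1)/2$ into consecutive runs $B^+$ of length $d+2G$, discarding any remainder. A *block* $B$ consists of the middle $d$ frequencies of a run. Keep the blocks contained in $\Omega$.

Let $R_{\mathcal B}(y)$ be the lowest placebo RMSE among weighted averages with $\mathrm{ESS}\ge m$ whose weights are constant on each block and zero elsewhere. Put $\hat\epsilon=\sqrt{2m/L}\,R_{\mathcal B}(Y-\hat\tau_Up_K)$. Then $\hat\tau_B$ is the root nearest to $\hat\tau_U$ of

$$\sum_B\frac{\sum_{\omega\in B}\mathrm{Re}(W_\omega-t)}{\hat\epsilon^2+d^{-1}\sum_{\omega\in B}|W_\omega-t|^2}=0.\tag{6}$$

If $\hat\epsilon=0$, set $\hat\tau_B=\hat\tau_U$.

For Theorem 1, first difference $Y$ once (RDD) or twice (RKD). This turns the first stage into the spike $\mathbf 1(i=0)$. Multiply by a taper $\chi$ and apply the circular estimator with that first stage. To construct $\chi$, start from the indicator of $[2n/\log n,\ n-2n/\log n]$. Apply to it, $s=\lceil\log^3n\rceil$ times, a centred moving average whose length is the smallest odd integer that is at least $n/G$.

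## 4 Using placebo estimates for inference after selection

Write $\hat\tau(x,k)$ for either estimator applied to a series $x$ at threshold $k$. For a trial effect $t$, impute $y^t=Y-tp_K$. Let $\mathcal C$ contain those $t$ for which more than a fraction $\alpha$ of the thresholds $k\in\mathcal K$ satisfy

$$|\hat\tau(y^t,k)|\ge|\hat\tau(y^t,K)|.$$

This inverts a Fisher randomization test in which the whole procedure is rerun at each placebo threshold. It needs no adjustment for serial correlation or for selection. Validity is standard. The content of the next result is its bound on width.

**Theorem 4.** *Fix $\alpha\in(0,1)$. For all $y$ and $\tau$, $\Pr(\tau\in\mathcal C)\ge1-\alpha$. Under the conditions of Theorem 1, 2 or 3(a), let $\hat\tau$ and $\bar R(y)$ be the estimator and matched benchmark of that theorem. With probability tending to one, uniformly in $y$ and $\tau$,*

$$\sup_{t\in\mathcal C}|t-\hat\tau|\le(1+o(1))\,\bar R(y)/\sqrt\alpha.$$

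In the unrestricted case this order of width is optimal. Suppose a valid confidence set lies within an interval of half-length $xLR_m^*/\pi$, with probability tending to one uniformly. Applying Theorem 3(b) to the midpoint of its convex hull shows that $x$ is at least the normal critical value $z_{1-\alpha/2}$. We do not close the gap between that constant and $\alpha^{-1/2}$.

## 5 Conclusion and practical considerations

With a random threshold and a constant effect, the placebo criterion has a justification that needs no model for untreated outcomes. Under our bandwidth limit, its minimum over all linear specifications is attainable at all but a vanishing fraction of thresholds, in the mean-square sense of Section 2. Without the limit, the minimum can overstate attainable precision by the factor $\pi^{-1}\log(N/m)$, and asymptotically by no more.

The threshold need not be exactly uniform. If $\Pr(K=k)\le\Gamma/|\mathcal K|$ for a fixed $\Gamma$, the RMSE bounds grow by at most $\sqrt\Gamma$, and the test can be run at level $\alpha/\Gamma$. Nothing is claimed for a threshold that was deliberately placed at an unusual point of $y$.

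### 5.1 Choosing the maximum bandwidth

Within our bandwidth limit there is no first-order reason to restrict the number of linear candidates. We have not determined the price for limits between $n/\log^6n$ and $n/2$. The powers of the logarithm were chosen to simplify proofs and are meaningful only for very large $n$. Tuning for realistic samples remains to be studied.

### 5.2 Fuzzy designs

Suppose $Y=y+\tau T$, where the observed treatment series $T$ is only approximately $p_K$. Imputing $y^t=Y-tT$ preserves the coverage statement in Theorem 4, however weak the first stage. The efficiency results require (1).

### 5.3 Heterogeneous treatment effects

A constant effect gives all designs the same target, which is what allows them to be ranked by one criterion. KS's proof allows an effect that is linear in the running variable, so our theorems do not contain theirs. We also do not cover adjustment for covariates.

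## Appendix A: Proof of Theorem 3(a)

Let $\eta=(L^5/m)^{1/3}+(\log L)/L$. It tends to zero, and we take it to be sufficiently small. The letter $C$ denotes universal constants. Write $R^*=R_m^*(y)$ and $\rho=\sqrt{2m/L}\,R^*$. Call a scale $\epsilon>0$ *admissible* if $\epsilon\ge\rho/2$.

**Step 1: The loss function.** For $v\in\mathbb C=\mathbb R^2$, let

$$a=\frac1{1+|v|^2},\qquad \xi=-\tfrac12\log a,\qquad \phi(v)=\int_0^\xi g.$$

On $[0,H]$ we have $g'=\theta^2+g^2$ and $\theta^2\le g\le g(H)=\theta\cot\theta\in[\pi/4,1]$. Hence $g$ is $C^1$, piecewise $C^2$, and

$$g\le3,\qquad0\le g'\le3g,\qquad|g''|\le4g,\qquad g\sqrt a\le C\theta^2.\tag{A1}$$

For the last bound, use $g\le(4/\pi)\theta^2(\xi+1)$ when $\xi\le H/2$, and $g\sqrt a\le3e^{-H/2}$ otherwise.

Let $\partial_1$ be the derivative along the real axis. Direct calculation gives

$$\partial_1\phi=ga\,\mathrm{Re}\,v,\qquad\Delta\phi=g'a(1-a)+2ga^2,\qquad\partial_1^2\phi=\tfrac12\Delta\phi+\tfrac12(g'-2g)a^2\,\mathrm{Re}(v^2).$$

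Differentiating once more and using (A1) gives $|\partial_1^3\phi|\le Cga^{3/2}\le C\theta^2a$. The key inequality is

$$\Delta\phi\ \ge\ g^2a(1-a)+\theta^2a-10e^{-2H}.\tag{A2}$$

For $\xi\le H$ it follows from $g'=\theta^2+g^2$ and $2g\ge\theta^2$. For $\xi>H$ it follows from $\Delta\phi\ge0$, $g\le3$ and $a\le e^{-2H}$.

**Step 2: The benchmark.** Evaluate $a$, $g$ and $\phi$ at $v_\omega=(W_\omega-\tau)/\epsilon$, and sum over $\Omega$ to define

$$\nu=\sum a,\qquad Q=\sum g^2a(1-a),\qquad D=Q+\theta^2\nu,$$

$$S=\sum ga\,\mathrm{Re}\,v_\omega,\qquad X=\tfrac12\sum(g'-2g)a^2\,\mathrm{Re}(v_\omega^2).$$

All are functions of $\epsilon$. Only $S$ and $X$ are random, because $|v_\omega|=r_\omega/\epsilon$.

By (3), a candidate with $\mathrm{ESS}\ge m$ has $\sum_\Omega|w_\omega|\ge1-m^{-1/2}$. Cauchy–Schwarz bounds the square of this sum by $(\nu/\epsilon^2)\sum|w_\omega|^2(r_\omega^2+\epsilon^2)$. Therefore

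$$(1-m^{-1/2})^2\,\frac{\epsilon^2}{2\nu}\le R^{*2}+\frac{\epsilon^2}m.\tag{A3}$$

At admissible scales this gives $\nu\ge m/(5L)$. Since $Ne^{-2H}=m/L^4$ and $\theta\asymp1/L$, summing (A2) yields

$$\sum\Delta\phi\ge(1-C/L)\,D.\tag{A4}$$

**Step 3: One event for all scales.** A dot denotes the derivative with respect to $\log\epsilon$. We have $\dot v_\omega=-v_\omega$, $\dot a=2a(1-a)$ and $|\dot\xi|\le1$. With (A1), this gives $Q\le C\dot\nu$, $\dot\nu\le2\nu$ and $|\dot D|\le8D$.

Each of $S,\dot S,X,\dot X$ has the form in (2), with coefficients bounded by $Cg\sqrt{a(1-a)}$. In particular $ES^2=Q/2$. For $F=S/D$ or $F=X/D$, it follows that

$$E(F^2+\dot F^2)\le\frac{CQ}{D^2}\le C\min\Big\{\frac{\dot\nu}{\theta^4\nu^2},\ \frac1{\theta^2\nu}\Big\}.\tag{A5}$$

Since $F\to0$ as $\epsilon\to\infty$, we have $F(\epsilon)^2\le\int_\epsilon^\infty(F^2+\dot F^2)\,d\epsilon'/\epsilon'$. Integrating the first bound in (A5) and using $\nu\ge m/(5L)$ gives $E\sup F^2\le CL^5/m\le C\eta^3$. The supremum is over admissible scales.

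Let $r_{\max}=\max r_\omega$. By (2), $E(t_0-\tau)^2\le r_{\max}^2/(2N)$. Let $\mathcal E$ be the set of thresholds for which $|t_0-\tau|\le\eta r_{\max}$ and $|S|,|X|\le\eta D$ at every admissible scale. Markov's inequality gives $\Pr(K\notin\mathcal E)\le C\eta$. Steps 4 and 5 assume $K\in\mathcal E$.

**Step 4: Locating a root.** Fix an admissible $\epsilon$ and write $t=\tau+\epsilon\delta$. Equation (5) becomes $\Psi(\delta)=0$, where $\Psi(\delta)=\sum\partial_1\phi(v_\omega-\delta)$ and $\Psi(0)=S$. For $|\delta|\le1$ we have $a(v-\delta)\le Ca(v)$. So (A4) and the third-derivative bound give

$$-\Psi'(\delta)\ge\tfrac12(1-C/L)D-|X|-C|\delta|\theta^2\nu\ge\tfrac12D\,(1-C\eta-C|\delta|).$$

Thus $-\Psi'\ge D/4$ on $[-c_1,c_1]$, for a universal $c_1>0$. This interval contains exactly one root $\delta_*$, and

$$|\delta_*|\le(1+C\eta)\,2|S|/D\le4\eta.\tag{A6}$$

If $|t-\tau|\le8\eta\epsilon$, every other root is farther from $t$. In that case $\mathrm{root}(t,\epsilon)=\tau+\epsilon\delta_*$.

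**Step 5: The iteration.** If $r_{\max}=0$, the algorithm returns $\tau$. Otherwise we claim that each $\epsilon_j$ reached is admissible and that $|t_j-\tau|\le8\eta\epsilon_j$.

For $j=0$, note that $\epsilon_0\ge(1-\eta)r_{\max}$. Equal weights give $R^{*2}\le r_{\max}^2/(2N)$, so $\rho\le r_{\max}$, and the claim holds.

Suppose it holds at $j$. Step 4 gives $|t_{j+1}-\tau|\le4\eta\epsilon_j$, and (4) then gives $|\hat\rho-\rho|\le4\eta\epsilon_j$. If the loop continues, then $\rho\le(1/2+4\eta)\epsilon_j\le2\epsilon_{j+1}$, so the claim holds at $j+1$. If it stops, then $\epsilon_j\le2\hat\rho$, so

$$|\hat\rho-\rho|\le8\eta\hat\rho,\qquad|t_{j+1}-\tau|\le8\eta\hat\rho.\tag{A7}$$

If $\rho=0$, (A7) is incompatible with $\hat\rho\ge\epsilon_j/2>0$. The loop then never stops, and $t_j\to\tau$. If $\rho>0$, admissibility forces it to stop, and Step 4 applies at the scale $\hat\rho$. In both cases

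$$|\hat\tau_U-\tau|\le8\eta\rho.\tag{A8}$$

**Step 6: The constant.** Let $\rho>0$ and $F=S/D$. By (A6) and (A7), on $\mathcal E$,

$$|\hat\tau_U-\tau|\le(1+C\eta)\,2\rho\Big(|F(\rho)|+\int_{|\log(\epsilon/\rho)|\le16\eta}|\dot F|\,\frac{d\epsilon}\epsilon\Big).$$

At the nonrandom scale $\rho$,

$$EF(\rho)^2=\frac{Q}{2(Q+\theta^2\nu)^2}\le\frac1{8\theta^2\nu(\rho)}.$$

By the second bound in (A5), the integral has $L^2$ norm at most $C\eta/(\theta\sqrt{\nu(\rho)})$. Applying (A3) at $\epsilon=\rho$, we obtain

$$E\big[(\hat\tau_U-\tau)^2\mathbf 1(K\in\mathcal E)\big]\le(1+C\eta)\frac{\rho^2}{2\theta^2\nu(\rho)}\le(1+C\eta)\frac{R^{*2}}{\theta^2}.$$

Finally, $1/\theta=(L+4\log L+4)/\pi$. ∎

## Appendix B: Proof of Theorem 3(b)

**A distribution for the outcomes.** Let $\vartheta=\pi/L$, and define on $\mathbb C$

$$h(v)=\begin{cases}1,&|v|\le1,\\ \cos(\vartheta\log|v|),&1<|v|\le e^{L/2},\\0,&|v|>e^{L/2}.\end{cases}$$

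Draw the $u_\omega$ independently from the density $h^2/\int h^2$. Put $J=N/\int h^2$, so that $J\ge N/(\pi e^L)=m/\pi$. Define a real series $y$ by $\tilde y_\omega=u_\omega\tilde p_\omega$ on $\Omega$, $\tilde y_0=-\tau\tilde p_0$, and $\tilde y_\omega=0$ at the other positive frequencies.

The data are then equivalent to $(W,K)$. By rotation invariance, the $W_\omega-\tau$ are independent draws from the same density and are independent of $K$. This is a location model with total Fisher information

$$I=4J\int(\partial_1h)^2=4\pi J\vartheta^2\int_0^{L/2}\sin^2(\vartheta x)\,dx=\pi J\vartheta^2L.$$

Put $\sigma=I^{-1/2}$. Since $I\ge\pi^2m/L$, we have $\sigma\to0$.

**The benchmark.** Let $a_\omega=1/(1+r_\omega^2)$ and $\nu=\sum a_\omega$. Then

$$E\nu=J\int\frac{h^2}{1+|v|^2}=J\Big(\frac{\pi L}2+O(1)\Big),\qquad\mathrm{Var}\,\nu\le E\nu.$$

Hence $2\nu=(1+o_P(1))\pi JL$. By (3), the weighted average with weights $a_\omega/\nu$ has $\mathrm{ESS}\ge2\nu$ and $R^2\le1/(2\nu)$. Its ESS exceeds $m$ with probability tending to one. Therefore

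$$LR_m^*(y)/\pi\le(1+o_P(1))\,\sigma.\tag{B1}$$

Also $R_m^*(y)>0$ almost surely, because every $r_\omega>0$.

**Local asymptotic normality.** Inside the disc $|v|<e^{L/2}$, the function $\partial_1h$ is Lipschitz with gradient at most $C\vartheta/(1+|v|^2)$. Within distance one of the boundary, a region of area $O(e^{L/2})$, we have $|\partial_1h|\le C\vartheta e^{-L/2}$. Thus $\int(\partial_1h(v-t)-\partial_1h(v))^2\,dv\le C\vartheta^2$ for real $|t|\le1$. For each fixed $x$, it follows that

$$J\int\big(h(v-x\sigma)-h(v)+x\sigma\,\partial_1h(v)\big)^2dv\le Cx^2J\sigma^2\vartheta^2=O(1/L).\tag{B2}$$

The score $-2\partial_1h/h$ has mean zero and is bounded by $2$ on $|v|\le e^{L/2-1}$. The rest of the support contributes a share $O(1/L)$ of $I$. Since $\sigma\to0$, the scores multiplied by $\sigma$ satisfy Lindeberg's condition.

These two facts are all that Le Cam's expansion uses (van der Vaart, 1998, proof of Theorem 7.2). The log likelihood ratio of $\tau=x\sigma$ to $\tau=0$ is therefore $xZ_n-x^2/2+o_P(1)$, where $Z_n$ is asymptotically standard normal under $\tau=0$.

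For such experiments, the local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) states that

$$\sup_{\mathcal X\text{ finite}}\ \liminf\ \max_{x\in\mathcal X}E_{\tau=x\sigma}\,\psi_1(|\check\tau-\tau|/\sigma)\ge E\psi_1(|Z|)$$

for every continuous nondecreasing $\psi_1\ge0$. Take $\psi_1(\cdot)=\psi(\cdot/(1+c))$ with $c>0$. By (B1) and boundedness of $\psi$, the risk in the theorem, averaged over our distribution for $y$, is at least the $\psi_1$-risk minus $o(1)$. A supremum over $y$ is at least this average. Letting $c\downarrow0$ completes the proof. ∎

## Appendix C: Proofs of Theorems 1 and 2

Throughout, $b\to\infty$, $b\le n/\log^6n$ and $m=n/(6b)$. If a candidate's leakage is confined to $|k|\le b$, its $w_\omega$ are values of a nonzero trigonometric polynomial of degree at most $b$. This has at most $2b$ zeros, so $N\ge n/3$ for large $n$. Hence $\log(2b)\le L\le\log n$ and $L^5/m\to0$, and Appendix A applies. Lemma C2 shows that the class defining $R_{\mathcal B}$ is nonempty.

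**Lemma C1.** *In the circular model, $\hat\tau_B$ matches $R_{\mathcal B}(y)$.*

*Proof.* Let $\epsilon_*=\sqrt{2m/L}\,R_{\mathcal B}(y)\ge\rho$. On the set $\mathcal E$ of Appendix A, (A8) and (4) give

$$|\hat\tau_U-\tau|\le8\eta\epsilon_*,\qquad|\hat\epsilon-\epsilon_*|\le8\eta\epsilon_*.$$

This settles the case $\epsilon_*=0$. Otherwise, for a scale $\epsilon$, define

$$a_B=\Big(1+\frac1d\sum_{\omega\in B}|v_\omega|^2\Big)^{-1},\quad\bar v_B=\frac1d\sum_{\omega\in B}\mathrm{Re}\,v_\omega,\quad\nu=d\sum_Ba_B,\quad S=d\sum_Ba_B\bar v_B.$$

Write $\nu_*=\nu(\epsilon_*)$. The Cauchy–Schwarz argument for (A3), applied to block-constant weights, gives

$$\epsilon_*^2/(2\nu_*)\le(1+2/L)\,R_{\mathcal B}(y)^2.\tag{C1}$$

In particular, $\nu_*\ge m/(L+2)\to\infty$.

By (2), $E\bar v_B^2=(1/a_B-1)/(2d)$ and $ES^2\le\nu/2$. Differentiation in $\log\epsilon$ multiplies each term of $S$ by $1-2a_B$, so $E\dot S^2\le\nu/2$ as well. Let $\bar S$ be the supremum of $|S|$ over $|\log(\epsilon/\epsilon_*)|\le16\eta$. As in Step 6, $E\bar S^2\le(1+C\eta)\nu_*/2$.

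Remove from $\mathcal E$ the thresholds with $\bar S>\nu_*^{3/4}$, and those with $d\sum a_B^2\bar v_B^2>\nu_*/\sqrt d$ at the scale $\epsilon_*$. By Markov's inequality, they have probability $O(\nu_*^{-1/2}+d^{-1/2})$.

Now take $\epsilon=\hat\epsilon$. This changes $a_B$, $\bar v_B$ and $\nu$ by factors $1+O(\eta)$. With $t=\tau+\hat\epsilon\delta$, equation (6) reads

$$\Psi(\delta)=d\sum_B\frac{\bar v_B-\delta}{1/a_B-2\delta\bar v_B+\delta^2}=0.$$

Since $2|\bar v_B|\le1+\bar v_B^2\le1/a_B$, each denominator equals $(1+O(|\delta|))/a_B$. Thus, for $|\delta|\le1/4$,

$$-\Psi'(\delta)\ge\nu(1-C|\delta|)-Cd\sum a_B^2\bar v_B^2\ge\nu_*(1-C|\delta|-o(1)).$$

Also $|\Psi(0)|\le\bar S=o(\nu_*)$. As in Step 4, the root nearest to $\hat\tau_U$ satisfies $|\hat\tau_B-\tau|\le(1+o(1))\epsilon_*\bar S/\nu_*$. Square, take expectations and use (C1). ∎

For the next lemma, take a candidate with leakage confined to $|k|\le b$. Divide it by $\frac12\sum_{\omega\bmod n}|w_\omega|$, which is at least $\ell(0)=1$. This cannot increase its placebo errors. After this rescaling,

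$$\sum_{\omega\bmod n}|w_\omega|=2,\qquad|\ell(k)|\le1,\qquad|w_\omega|\le6b/n.$$

Let $\mu_B=\min_{B^+}|w_\omega|$, and let $V_B$ be the total variation of $w$ along $B^+$. With $\gamma=(\log n)^{-1/2}$, call $B$ *good* if $V_B\le\gamma\mu_B$ and $\mu_B\ge n^{-2}$. Good blocks lie in $\Omega$.

**Lemma C2.** *Let $\Lambda=d\sum_{B\text{ good}}\mu_B$. Then $\Lambda\ge1-o(1)$, uniformly over candidates. For large $n$, the weighted average with weight $\mu_B/\Lambda$ at each frequency of each good block has $\mathrm{ESS}\ge m$.*

*Proof.* Write $w_\omega=f(2\pi\omega/n)$, where $f$ is a trigonometric polynomial of degree at most $b$. Bernstein's inequality in $L^1$ states that $\int|f'|\le b\int|f|$ over a period (Zygmund, 1959, Chapter X). Comparison with a Riemann sum gives $\int|f|\le(2\pi/n)(2+\int|f'|)$. Hence $\sum_BV_B\le\int|f'|\le Cb/n$.

We have $1=|w_0|/2+\sum_{\omega=1}^{(n-1)/2}|w_\omega|$. Put $d^+=d+2G$. Frequency zero and the discarded remainder contribute at most $6d^+b/n$ to this sum. Each run contributes at most $d^+(\mu_B+V_B)$. If its block is not good, then $\mu_B\le V_B/\gamma+n^{-2}$. Therefore

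$$1\le\frac{d^+}d\Lambda+\frac{Cd^+b}{\gamma n}+\frac1n=\frac{d^+}d\Lambda+o(1).$$

Since $d^+/d\to1$, the first claim follows. By (3), $\mathrm{ESS}\ge2\Lambda/\max_B\mu_B\ge n/(6b)$ once $\Lambda\ge1/2$. ∎

**Proof of Theorem 2.** The weighted average in Lemma C2 has weights at most $|w_\omega|/\Lambda$. By (3), $R_{\mathcal B}(y)\le R(z;y)/\Lambda$ for every candidate $z$ in the theorem. Apply Lemma C1. ∎

**Proof of Theorem 1.** Let $x$ be the differenced untreated series, with its undefined initial entries set to zero. For large $n$, the taper satisfies $0\le\chi\le1$, vanishes within $n/\log n$ of the ends, and equals one beyond $3n/\log n$ from the ends. Each moving average has a Fourier multiplier of modulus at most $1/2$ for $G\le|\omega|\le n/2$. So $|\tilde\chi_\omega|\le2^{-s}$ there.

With probability $1-o(1)$ we have $\chi_K=1$. The transformed data then follow the circular model with untreated series $\chi x$ and a spike as first stage. The law of $K$ is at most $n/(n-2b)=1+o(1)$ times the uniform law on the circle. By Lemma C1, it suffices to show that

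$$R_{\mathcal B}(\chi x)\le(1+o(1))R_b^\circ(y)+o(n^{-A})\max_j|y_j|.\tag{C2}$$

Take a candidate attaining $R_b^\circ(y)$. Summation by parts writes its placebo estimates as $(\mathcal Zx)_k=\sum_{|i|\le b}z_i'x_{k+i}$, with $z_0'=1$. Regard $z'$ as a circular candidate for the spike. Its leakage is $\ell(k)=z'_{-k}$. Rescale it as above, so that $|z'_i|\le1$. The operator $\mathcal Z$ has Fourier multiplier $nw_\omega/2$.

Let $\|\cdot\|$ be the root mean square on the circle, and let $\Pi_B$ project on the frequencies in $B$. Split $\mathcal Zx=e^\circ+e'$, where $e^\circ$ is the restriction to $\mathcal K$. Then $\|e^\circ\|\le R_b^\circ(y)$.

For a good block, let $\kappa_B$ be the value of $nw_\omega/2$ at a frequency attaining $\mu_B$. Lemma C2 and (3) give

$$R_{\mathcal B}(\chi x)^2\le\frac2{\Lambda^2}\sum_{B\text{ good}}\|\Pi_B(\chi\,\kappa_Bx)\|^2.\tag{C3}$$

We now invert $\mathcal Z$ approximately on $B^+$ with a short filter. Put $q=\lceil\log n\rceil$, $\mathcal N=\mathrm{Id}-\mathcal Z/\kappa_B$ and $\mathcal Q=\sum_{j=0}^{q-1}\mathcal N^j$. Then

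$$\kappa_Bx=\mathcal Qe^\circ+\mathcal Qe'+\kappa_B\mathcal N^qx.$$

The series $\mathcal Qe'$ is supported within $qb<n/\log n$ of the ends, so $\chi\,\mathcal Qe'=0$. Let $x'$ be the sum of the other two terms. Frequencies outside $B^+$ are more than $G$ away from $B$, so

$$\|\Pi_B(\chi x')\|\le\|\Pi_{B^+}x'\|+n2^{-s}\|x'\|.$$

On $B^+$ the multiplier of $\mathcal N$ has modulus at most $\gamma$. Also $1/(2n)\le|\kappa_B|\le n$, and $\mathcal Z$ has operator norm at most $n$. Hence

$$\|\Pi_{B^+}x'\|\le\frac{\|\Pi_{B^+}e^\circ\|}{1-\gamma}+n\gamma^q\|x\|,\qquad\|x'\|\le n^{Cq}\|x\|.$$

Both $\gamma^q$ and $2^{-s}n^{Cq}$ decay faster than any power of $1/n$, and $\|x\|\le4\max|y_j|$. The runs $B^+$ are disjoint sets of positive frequencies and $e^\circ$ is real, so $2\sum_B\|\Pi_{B^+}e^\circ\|^2\le\|e^\circ\|^2$. Substituting into (C3) and using the triangle inequality gives (C2). ∎

## Appendix D: Proof of Theorem 4

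At $t=\tau$ the imputed series is $y$, so the numbers $|\hat\tau(y,k)|$ do not depend on $K$. The test rejects only when at most a fraction $\alpha$ of them are as large as the one at $K$. That happens for at most a fraction $\alpha$ of the thresholds, which proves coverage.

For the width, let $(R^\dagger,\lambda)=(R_m^*,L/\pi)$ for $\hat\tau_U$, and $(R_{\mathcal B},1)$ for $\hat\tau_B$. In both cases $\lambda/\sqrt m\to0$. In the setting of Theorem 1, evaluate $R^\dagger$ on the differenced and tapered series, and restrict to the event $\chi_K=1$.

Theorem 3(a) and Lemma C1 hold uniformly over untreated series, so they apply to every $y^t$ with zero effect. By Chebyshev's inequality there is a number $A_n=(1+o(1))\lambda/\sqrt\alpha$, not depending on the series, such that at most a fraction $\alpha$ of the thresholds have $|\hat\tau(y^t,k)|>A_nR^\dagger(y^t)$.

Both estimators are translation equivariant in $W$, so $\hat\tau(y^t,K)=\hat\tau-t$. Using (4), every $t\in\mathcal C$ therefore satisfies

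$$|\hat\tau-t|\le A_nR^\dagger(y^t)\le A_n\Big(R^\dagger(y)+\frac{|t-\hat\tau|+|\hat\tau-\tau|}{\sqrt m}\Big).$$

By Chebyshev's inequality again, $|\hat\tau-\tau|\le(\lambda\sqrt m)^{1/2}R^\dagger(y)$ with probability $1-o(1)$. Since $A_n/\sqrt m\to0$, on that event

$$|\hat\tau-t|\le(1+o(1))\,\lambda R^\dagger(y)/\sqrt\alpha\qquad\text{for all }t\in\mathcal C.$$

For $\hat\tau_U$, $\lambda R^\dagger(y)$ is the benchmark $\bar R(y)$. For $\hat\tau_B$, Appendix C shows that it is at most $(1+o(1))\bar R(y)$. ∎
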